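# PROGRAMMING A FIXED HEBBIAN FEEDBACK NETWORK WITH VANISHING NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive bidirectional associative memory (ABAM) descends an energy function. Kosko's random ABAM (RABAM) adds Brownian noise to each neuron and synapse, each at its own temperature. He argued that such noise leaves the network's computation intact. We show that in the long run the temperatures can supply an arbitrary finite program.

For each $\ell$ we give one additive ABAM, of size polynomial in $\ell$, with logistic signals and the signal Hebb law. For each program with at most $\ell$ lines and $\ell$ one-bit variables we give unequal synaptic temperatures, using three nonzero levels. All temperatures are cooled to zero in proportion to $1/\log t$. From every initial state, with probability one, the network runs the program forever and without error after a finite transient.

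It follows that the eventual on/off value of one neuron is PSPACE-hard to predict, both under this annealing and in the zero-noise limit of the stationary law. The effect acts on time scales exponential in the inverse temperature.

## I. Structural Stability in the Zero-Noise Limit

A noisy network has two sets of parameters. One set defines its dynamics, and the other says how hard each component is shaken. How much of the network's behavior can the second set determine?

Kosko [8] answered that noise determines only the size of the vibration about the noiseless equilibria. He concluded that unmodeled synaptic processes can be treated as harmless noise, and that RABAM models can be annealed. His proofs differentiate the energy by the ordinary chain rule, which omits Itô's second-order term. That term is proportional to the temperature, so one might hope to recover the conclusion by cooling.

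Part of it can be recovered. Noise of intensity $\varepsilon$ needs time exponential in $1/\varepsilon$ to dislodge an exponentially stable equilibrium [5]. If the noise matches the metric of the gradient flow, the stationary law is a Gibbs law. Geman and Hwang [6] show that slow logarithmic cooling of a Euclidean gradient diffusion finds the global energy minima. Hess and Morris [7] study structural stability and zero-noise limits of associative memories with matched noise.

RABAM noise need not be matched. We show that in this case no comparable long-run theorem holds, even for the simplest adaptive model. One fixed network will run any program of a given size, and the program is stored entirely in the variances of independent, zero-mean, additive noises.

The closest earlier results are of two kinds. The first kind concerns nonequilibrium noise. Landauer [10] observed that uneven heating changes the relative occupation of stable states, and Maes and Netočný [12] proved a version for jump processes. Freidlin and Wentzell [5] describe the cycles of rare transitions that weak noise induces.

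The second kind concerns computation. Šíma and Orponen [14] simulate convergent polynomial-space computations in symmetric Hopfield circuits, with the program in the weights. Braverman, Rojas, and Schneider [3] prove space lower bounds for the stationary laws of noisy maps, with the program in the map. Bennett's Brownian computers [2] hold the program in their mechanical constraints. The thermodynamic neurons of [11] take temperatures as inputs, and the machine determines the function computed.

Here the noiseless system contains no program. There is no stored weight matrix, since the Hebb law forgets its initial weights. The computation need not converge, and almost surely it makes only finitely many errors in infinite time. We know of no earlier construction with these properties.

The construction has limits. The three temperature levels differ by large, though polynomial, factors. We give no polynomial bound on the transient. We treat the signal Hebb law only.

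## II. The RABAM Model and Its Temperature Tables

We use the additive signal Hebb case of equations (1)–(3) of [8]:

$$dx_i=a\Big[-x_i+I_i+\sum_j S(y_j)m_{ij}\Big]dt+\sqrt{T_i}\,dB_i, \tag{1}$$

$$dy_j=a\Big[-y_j+J_j+\sum_i S(x_i)m_{ij}\Big]dt+\sqrt{T_j}\,dB_j, \tag{2}$$

$$dm_{ij}=[-m_{ij}+S(x_i)S(y_j)]\,dt+\sqrt{T_{ij}}\,dB_{ij}. \tag{3}$$

The Brownian motions are standard and independent, and $S(x)=1/(1+e^{-x})$. We write $S_i=S(x_i)$ and $S_j=S(y_j)$. The temperatures are constant multiples of one schedule:

$$T_i=w_i^2\varepsilon(t),\qquad T_j=w_j^2\varepsilon(t),\qquad T_{ij}=w_{ij}^2\varepsilon(t). \tag{4}$$

Fix positive integers $n$ and $r$, and put

$$K=10^4(n+r+2),\qquad a=K^{18},\qquad \Delta=K^{-17}.$$

We often use $K^{20}e^{-K}<1$ without comment. The network $\mathcal N(n,r)$ has a synapse between every neuron of the field $F_X$ and every neuron of the field $F_Y$. Its neurons differ only in their inputs.

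| Field | Neurons | Input |
|---|---|---|
| $F_X$ | $n$ memory cells | $K^5-K^7$ |
| $F_X$ | 2 permanent cells | $K^7$ |
| $F_Y$ | $r$ set relays | $-1.35K^4$ |
| $F_Y$ | $r$ reset relays | $-1.1K^8$ |
| $F_Y$ | $K^7$ tonic neurons | $K^5$ |

All results hold if each input is changed by at most 1. A neuron is *high* if its activation is at least $K$, and *low* if its activation is at most $-K$. Its signal is then within $e^{-K}$ of 1 or of 0.

A *pattern* $P\in\{0,1\}^n$ gives a value to each memory cell. Permanent cells always have value 1. A *rule* has two distinct *guard* cells and a *target*, which is a memory cell different from both guards. A *set rule* writes 1 to its target, and a *reset rule* writes 0. These are the production rules of asynchronous circuit design [13], restricted to positive guards.

A rule is *active* in $P$ if both guards have value 1 and applying the rule would change $P$. An active reset rule is always *allowed*. An active set rule is *allowed* if no reset rule is active.

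A *table* is a list of at most $r$ set rules and at most $r$ reset rules. To turn a table into temperatures, give each rule its own relay of the matching kind. We use the same index $j$ for a rule and its relay. The following synapses are *hot*.

| Synapse | $w_{ij}$ |
|---|---|
| a set rule's relay and either guard | $K^4$ |
| a set rule's relay and its target | $K^8$ |
| a reset rule's relay and either guard | $K^8$ |
| a reset rule's relay and its target | $K^6$ |
| a memory cell and the first tonic neuron (its *kick synapse*) | $K^4$ |

Every other coefficient $w$ in (4) may be any number in $[0,K^{-8}]$.

A synapse passes its noise in both directions, but the relays make the net effect one-way. A memory cell turns out to be about $K^5$ above threshold when on, and about $K^7$ below threshold when off.

- Guards can lift a set relay with noise too weak to disturb them. Strong positive noise on the target synapse then lifts the target. Strong negative noise there silences the relay before it can turn the target off.
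- A reset relay rises only under positive noise on both guard synapses, and this noise reinforces the guards. Its target noise can overcome the margin $K^5$ but cannot overcome the margin $K^7$.

## III. The Noiseless Network and the ABAM Memory Theorem

Without noise, (1)–(3) descends Kosko's Lyapunov function

$$L=-\sum_{i,j}S_iS_jm_{ij}+\sum_i\int_0^{x_i}S'(u)(u-I_i)\,du+\sum_j\int_0^{y_j}S'(u)(u-J_j)\,du+\frac12\sum_{i,j}m_{ij}^2 .$$

Each velocity is a negative multiple of the corresponding partial derivative of $L$. The next theorem shows that the later results do not depend on any degeneracy of $L$.

**ABAM Memory Theorem.** *For each pattern $P$, the noiseless network $\mathcal N(n,r)$ has an exponentially stable equilibrium $M_P$ at which memory cell $i$ is high if $P_i=1$ and low if $P_i=0$. For almost every admissible choice of inputs, all critical points of $L$ are nondegenerate.*

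**Proof.** At an equilibrium $m_{ij}=S_iS_j$, and $(x,y)$ is a fixed point of

$$x_i\mapsto I_i+S_i\sum_jS_j^2,\qquad y_j\mapsto J_j+S_j\sum_iS_i^2. \tag{5}$$

Consider the box in which all activations have magnitude between $K$ and $K^9$, relays are low, tonic neurons and permanent cells are high, and memory cells follow $P$. There $\sum_jS_j^2$ is within 1 of $K^7$, so (5) maps the box into itself. Every partial derivative of (5) contains a factor $S'\le e^{-K}$, so (5) is a contraction in the maximum norm. Its fixed point gives $M_P$.

Linearize at $M_P$ in the coordinates $x_i$, $y_j$, $K^8m_{ij}$. A neuron's row has diagonal entry $-a$, and its other entries have absolute sum at most $3a/K$. A synapse's row has diagonal entry $-1$, and its other entries have absolute sum at most $2K^8e^{-K}$. Gershgorin's theorem gives exponential stability.

By (5), the equilibria are the preimages of $(I,J)$ under the smooth map

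$$\Phi(x,y)=\Big(x_i-S_i\sum_jS_j^2,\ \ y_j-S_j\sum_iS_i^2\Big).$$

Eliminating the synaptic block shows that the system Jacobian at an equilibrium is singular exactly when $D\Phi$ is. That Jacobian is a negative diagonal matrix times the Hessian of $L$. Sard's theorem finishes the proof. Q.E.D.

## IV. The RABAM Programming Theorem

The network *executes* a table from time $t_0$ if there are times $t_0<t_1<\cdots\to\infty$ and patterns $P^0,P^1,\dots$ with three properties.

- **(E1)** At time $t_k$, each memory cell $i$ satisfies $|S_i-P^k_i|\le e^{-K}$.
- **(E2)** This stays true throughout $[t_k,t_{k+1}]$ for all memory cells but at most one. The exception is the target of a rule allowed in $P^k$.
- **(E3)** For each rule and each $t\ge t_0$, there is a $t_k\in[t,t+2t^{0.95}]$ such that the rule is inactive in $P^k$.

Thus the pattern changes only by allowed rules, one at a time, and no rule waits forever.

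**RABAM Programming Theorem.** *Give $\mathcal N(n,r)$ the temperatures of any table, with $\varepsilon(t)=1/\log t$, and start it at time $\tau_0\ge3$.*

*(a) From every initial state, with probability one, the network executes the table from some finite random time.*

*(b) Suppose the initial state is $M_P$ and no reset rule is active in $P$. Then the network executes the table from time $\tau_0$, with $P^0=P$, with probability $1-O(\tau_0^{-0.05})$. The implied constant depends only on $n$ and $r$.*

We first separate the noise from the network. Three deterministic lemmas then describe the response to a given noise path, and a fourth lemma says which paths occur.

### Separating the noise

For each synapse $e=ij$, and for each neuron with coefficient $w$ and Brownian motion $B$, define

$$d\zeta_e=-\zeta_e\,dt+\sqrt\varepsilon\,dB_e,\qquad d\nu=-a\nu\,dt+w\sqrt\varepsilon\,dB,$$

both starting from zero at time $\tau_0$. Put $\xi_e=w_e\zeta_e$ and $\mu_e=m_e-\xi_e$. Let $\phi_i=I_i+\sum_jS_jm_{ij}$. Then, path by path,

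$$\dot\mu_{ij}=-\mu_{ij}+S_iS_j,\qquad \frac{d}{dt}(x_i-\nu_i)=a[-(x_i-\nu_i)+\phi_i], \tag{6}$$

and likewise for $y_j$. The first condition on the noise at time $t$ is the following.

- **(N1)** All $|\zeta_e(t)|\le1.05$ and all $|\nu(t)|\le1$. Also $|\zeta_e(t')-\zeta_e(t)|\le K^{-8}$ for $t\le t'\le t+\Delta$.

Call the state *tame* if each $\mu_e$ is within $K^{-7}$ of $[0,1]$, and all $|x_i-\nu_i|$ and $|y_j-\nu_j|$ are at most $K^{10}$. By (6), the distance from $\mu_e$ to $[0,1]$ decays at least as fast as $e^{-t}$. Once these distances are at most $K^{-7}$, (N1) bounds all net inputs $|\phi|$ by $K^9$. So under (N1) the state becomes tame and stays tame. From a state of size at most $R\ge2$ this takes time $O(\log R)$.

*Until the Noise Lemma we consider only times before which (N1) and tameness have held for at least one time unit.* We write $u=v\pm c$ for $|u-v|\le c$.

Integrate (6) over $[t-\Delta,t]$. Since $a\Delta=K$, the mean value theorem gives $x_i(t)=\phi_i(u)\pm2$ for some $u\in[t-\Delta,t]$, and likewise for $y_j$. In particular every tonic neuron is high.

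Let rule $j$ have guards $l,l'$ and target $i$. Put $(W_j,z_j)=(K^4,1.35)$ for a set rule and $(W_j,z_j)=(K^8,1.1)$ for a reset rule. For some $u\in[t-\Delta,t]$,

$$y_j(t)=W_j(D-z_j)+S_i(u)\xi_{ij}(t)\pm K,\qquad D=S_l(u)\zeta_{lj}(t)+S_{l'}(u)\zeta_{l'j}(t). \tag{7}$$

The error collects $n+2$ terms $S\mu$, the noise on synapses that are not hot, and the change of three hot $\xi$'s between $u$ and $t$.

For a memory cell $i$, put

$$g_i=K^5-K^7+\sum_{j\ \mathrm{tonic}}\mu_{ij}.$$

Then $-K^7\le g_i\le K^5+1$. Since the tonic neurons are high,

$$\dot g_i=-g_i+K^5-K^7(1-S_i)\pm1 . \tag{8}$$

So, up to an error of 2, $g_i$ relaxes at unit rate toward $K^5$ while $i$ is high, and toward $K^5-K^7$ while $i$ is low. It changes by less than 1 in time $\Delta$.

Let $p_i$ be the $\xi$ of the kick synapse of $i$. For each hot synapse between a cell $i$ and a relay $j$, define the *force* $F_{ij}=S_j\xi_{ij}$. A cell feels at most $2r$ forces. For some $u\in[t-\Delta,t]$,

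$$x_i(t)=g_i(t)+p_i(u)+\sum_jF_{ij}(u)\pm K. \tag{9}$$

Put $Z_j=\zeta_{lj}+\zeta_{l'j}$. Rule $j$ *rings* at $t$ if $Z_j(t)\ge z_j-0.01$. It is *blocked* at $t$ if it does not ring at $t$, or if one of its guards is low throughout $[t-\Delta,t]$.

### The response to a noise path

**Relay Lemma.** *Let rule $j$ have target $i$, and let $l$ be either guard. The forces at time $t$ satisfy the following.*

*(a) $F_{lj}\ge-2K^4$. If $l$ is low on $[t-\Delta,t]$, then also $F_{lj}\le2K^4$.*

*(b) For a reset rule, $|F_{ij}|\le2K^6$. If the rule is blocked, then $|F_{ij}|\le1$.*

*(c) For a set rule, $F_{ij}\ge-K^4$ if $i$ is high on $[t-\Delta,t]$. If $i$ is low on $[t-\Delta,t]$ and the rule is blocked, then $|F_{ij}|\le1$.*

**Proof.** A low relay exerts forces of size at most $2K^8e^{-K}\le1$.

The quantity $D$ in (7) is linear in two signals that lie in $[0,1]$, so $D\le\max(1.05,Z_j)$. If one guard is low on $[t-\Delta,t]$, or one guard synapse has $\zeta\le0$, then $D\le1.06$. Hence $D\le z_j-0.01$ whenever the rule is blocked or a guard synapse has $\zeta\le0$.

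For a reset rule, (7) then gives $y_j\le-0.01K^8+2K^6+K$, so the relay is low. This proves (b). It also proves (a) for reset rules, because $F_{lj}\ge0$ when $\zeta_{lj}>0$. For set rules, (a) follows from $|\xi_{lj}|\le1.05K^4$.

For (c), first let $i$ be high on $[t-\Delta,t]$. If $\xi_{ij}\ge-K^4$, there is nothing to prove. Otherwise $D\le2.1$ gives $y_j\le0.75K^4-0.99K^4+K$, so the relay is low. Next let $i$ be low on $[t-\Delta,t]$ and the rule blocked. Then $y_j\le-0.01K^4+1+K$, and the relay is again low. Q.E.D.

By (a), the net input of a permanent cell is at least $K^7-4rK^4-K$. Permanent cells are therefore always high.

A memory cell is **ON** at $t$ if it is high on $[t-2\Delta,t]$ and $g_i(t)\ge K^5/2$. It is **OFF** at $t$ if it is low on $[t-2\Delta,t]$ and $g_i(t)\le-K^7/2$. In either case it is *settled*, with value 1 or 0.

**Holding Lemma.** *Let $C$ be a set of memory cells that are settled at time $\alpha$. Consider the rules that have their target in $C$ and ring somewhere in $[\alpha-\Delta,\beta]$. Suppose each of them either has a guard in $C$ that is OFF at $\alpha$, or writes the value its target has at $\alpha$. Then all cells of $C$ stay settled, with unchanged values, on $[\alpha,\beta]$.*

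**Proof.** Being ON and being OFF are closed conditions. So there is a last time $t\le\beta$ up to which the conclusion holds.

Let $i\in C$ be ON. Every reset rule with target $i$ is blocked throughout $[t-\Delta,t]$. By the Relay Lemma, every force on $i$ in that interval is at least $-2K^4$. So (9) gives

$$x_i(t)\ge K^5/2-2K^4(2r+1)-K>K.$$

Let $i\in C$ be OFF. Every set rule with target $i$ is blocked throughout $[t-\Delta,t]$, and every force on $i$ is at most $2K^6$. So

$$x_i(t)\le-K^7/2+2K^6(2r+1)+K<-K.$$

Both inequalities are strict, so the cells stay high or low for some time past $t$. During that time (8) preserves $g_i\ge K^5/2$ and $g_i\le-K^7/2$ respectively. Hence $t=\beta$. Q.E.D.

An *episode* is an interval $[v-1,v+K]$ on which every hot $\xi_e(v+s)$ stays within 1 of a template $f_e(s)$. All templates vanish for $s\le0$. Templates not listed below vanish identically.

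In a *settling episode*, the kick synapse of each memory cell with $g_i(v)<K^2$ has template

$$-10K^2\min(K^3s,1).$$

The dependence on $g_i(v)$ is needed because a fixed input cannot resolve every state of a continuous bistable device in bounded time [9].

In a *firing episode* for rule $j$, each guard synapse of $j$ has template $\frac12W_j(z_j+0.01)\psi(s)$, where

$$\psi(s)=\begin{cases}\sinh s/\sinh3,&0\le s\le3,\\ 1,&3\le s\le3.01,\\ e^{3.01-s},&s\ge3.01.\end{cases}$$

The target synapse has template $2K^7\min(s,1)$ for a set rule and $-10K^5\min(s,1)$ for a reset rule.

**Episode Lemma.** *(a) No rule rings during a settling episode, and all memory cells are settled at its end.*

*(b) In a firing episode for rule $j$, suppose both guards are high on $[v+2,v+4]$. Then at time $v+K$ the target is settled with the value that $j$ writes.*

**Proof.** (a) During the episode $|Z_j|\le2K^{-4}$ and all forces have size at most 1. So for $t\ge v$, (9) says that $x_i(t)$ is within $2K$ of $g_i(t)$ plus the value of the kick template at some time in $[t-\Delta,t]$.

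Suppose $g_i(v)\ge K^2$. There is no kick, so $i$ is high whenever $g_i\ge K^2/2$. By (8), $g_i$ stays at least $K^2$ and relaxes toward $K^5$. The cell is ON at $v+K$.

Suppose $g_i(v)<K^2$. By (8), $\dot g_i\le K^5+1$ when $g_i\ge0$. So $g_i\le3K^2$ at time $v+K^{-3}+\Delta$. From then on $x_i\le g_i-10K^2+2K$, so $i$ is low whenever $g_i\le4K^2$. By (8), $g_i$ stays at most $3K^2$ and relaxes toward $K^5-K^7$. The cell is OFF at $v+K$.

(b) For the target $i$, (9) reduces to $x_i(t)=g_i(t)+F_{ij}(u)\pm2K$. On $[v+3,v+3.01]$ we have $D\ge z_j+0.009$. There (7) gives $y_j\ge0.009K^4-K$ for a set rule and $y_j\ge0.009K^8-11K^5-K$ for a reset rule. In both cases the relay is high on this interval.

Consider a set rule and a time $t\in[v+3,v+K]$.

- If $j$ is high on $[t-\Delta,t]$, then $x_i(t)\ge-K^7+1.9K^7-2K>K$.
- If $i$ is high on $[t-\Delta,t]$, then $y_j(t)\ge-4K^4+1.9K^7-K>K$.

So both are high on $[v+3+\Delta,v+3.01]$, and neither can be the first to stop being high before $v+K$. By (8), the target ends ON.

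For a reset rule, $x_i\le K^5+1-9K^5+2K$ on $[v+3+\Delta,v+3.01]$. The target is thus low for time at least $0.009$, and (8) gives $g_i(v+3.01)\le-0.008K^7$. For the rest of the episode $F_{ij}\le0$, so $i$ is low whenever $g_i\le-3K$. By (8), it stays low and ends OFF. Q.E.D.

### The paths that occur

We need three more conditions at time $t$.

- **(N2)** If a rule rings at $t$, no other rule rings in $[t,t+t^{0.1}]$.
- **(N3)** If a set rule rings at $t$, no set rule rings in $[t+t^{0.1},t+t^{0.7}]$.
- **(N4)** The interval $[t,t+t^{0.05}]$ contains a settling episode. The interval $[t,t+t^{0.65}]$ contains a firing episode for each reset rule. The interval $[t,t+t^{0.95}]$ contains one for each set rule.

**Noise Lemma.** *Let $3\le\tau_0\le\tau$, and let either $\varepsilon(t)=1/\log t$ or $\varepsilon\equiv1/\log\tau$. If $\tau$ is large in terms of $n$ and $r$, then from any initial state (N1)–(N4) hold for all $t\in[\tau,4\tau]$ with probability at least $1-\tau^{-0.05}$.*

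**Proof.** All times involved lie in $[\tau,5\tau]$. There

$$\operatorname{Var}\zeta_e(t)=\int_{\tau_0}^te^{-2(t-u)}\varepsilon(u)\,du\le\frac{1/2+o(1)}{\log\tau}.$$

An increment of $\zeta_e$ over time $\delta\le1$ has variance at most $2\delta/\log\tau$. For $t'\ge t$, the covariance of $\zeta_e(t)$ and $\zeta_e(t')$ is $e^{t-t'}\operatorname{Var}\zeta_e(t)$. Different rules have independent processes $Z_j$.

The Borell–TIS inequality [1, Theorem 2.1.1] states that an almost surely bounded centered Gaussian process $G$ satisfies

$$\Pr(\sup G>E\sup G+z)\le\exp\big(-z^2/(2\sup\operatorname{Var}G)\big)\qquad(z>0).$$

Suppose $G$ is indexed by part of a unit square, its variance is at most $(\sigma^2+o(1))/\log\tau$, and its increments have variance $O(\text{distance}/\log\tau)$. Dudley's entropy bound [1, Theorem 1.3.3] gives $E\sup G=O((\log\tau)^{-1/2})$. Hence, for fixed $z>0$,

$$\Pr(\sup G\ge z)\le\tau^{-z^2/(2\sigma^2)+o(1)}. \tag{10}$$

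Cut time into unit intervals. A failure of (N1), (N2), or (N3) forces one of the following processes to reach $z$ on some interval or pair of intervals.

| Process | $\sigma^2$ | $z$ | $z^2/(2\sigma^2)$ | Number of cases |
|---|---|---|---|---|
| $\pm\zeta_e(t)$ | $1/2$ | $1.05$ | $1.1025$ | $O(\tau)$ |
| $\pm\nu(t)$ | $1/4$ | $1$ | $2$ | $O(\tau)$ |
| $\pm(\zeta_e(t')-\zeta_e(t))$, $0\le t'-t\le\Delta$ | $2\Delta$ | $K^{-8}$ | $K/4$ | $O(\tau)$ |
| $Z_j(t)+Z_{j'}(t')$, $j\ne j'$ | $2$ | $2.18$ | $1.1881$ | $O(\tau^{1.1})$ |
| $Z_j(t)+Z_{j'}(t')$, set rules, $t'-t\ge\tau^{0.1}$ | $2$ | $2.68$ | $1.7956$ | $O(\tau^{1.7})$ |

By (10), the total failure probability is $O(\tau^{-0.08})$.

For (N4), cut time into consecutive *trials* $[v-K,v+K]$. Put

$$G_e^\alpha(t)=\int_\alpha^te^{u-t}\sqrt{\varepsilon(u)}\,dB_e(u),\qquad \varphi_e=f_e/w_e.$$

A trial succeeds if, for every hot $e$,

$$|G_e^{v-K}|\le\tfrac14K^{-8}\ \text{ on }[v-K,v],\qquad |G_e^v(v+s)-\varphi_e(s)|\le\tfrac12K^{-8}\ \text{ for }0\le s\le K.$$

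Under (N1), the first condition gives $|\zeta_e|\le1.05e^{1-K}+K^{-8}/4\le K^{-8}/2$ on $[v-1,v]$. The second then puts $\zeta_e(v+s)$ within $K^{-8}$ of $\varphi_e(s)$. Since $w_e\le K^8$, a successful trial contains an episode.

The first condition has probability $1-o(1)$, independently of the past. The templates come from a finite list and are determined at time $v$, while $G^v$ is independent of everything before $v$. For a symmetric set $U$ of paths, the Cameron–Martin formula and Jensen's inequality give

$$\Pr(G^v\in\varphi+U)\ge e^{-A\log5\tau}\Pr(G^v\in U),\qquad A=\frac12\sum_e\int_0^K(\dot\varphi_e+\varphi_e)^2ds .$$

For our tube $U$, $\Pr(G^v\in U)\to1$. So each trial succeeds with conditional probability at least $\tau^{-A-o(1)}$, given the past.

Each kick template and each target template contributes at most $60/K$ to $A$. The two guard templates together contribute

$$\frac{(z_j+0.01)^2}{2}\Big(\frac1{1-e^{-6}}+0.005\Big).$$

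Hence $A<0.01$ for settling, $A<0.63$ for a reset rule, and $A<0.94$ for a set rule.

The corresponding exponents $\gamma=0.05,\ 0.65,\ 0.95$ in (N4) all exceed $A$. An interval of length at least $\tau^\gamma$ contains at least $\tau^\gamma/(2K)-2$ consecutive trials. They all fail with probability at most $\exp(-\tau^{\gamma-A-o(1)})$. A union bound over the $O(\tau)$ possible first trials completes the proof. Q.E.D.

Every exponent above has slack. Each hot temperature may be multiplied by its own factor in $[0.999,1.001]$, by absorbing that factor into the noise intensity of $\zeta_e$. So each table is realized by an open set of strictly positive temperature coefficients.

### Proof of the RABAM Programming Theorem

Apply the Noise Lemma with $\tau=\tau_0,4\tau_0,16\tau_0,\dots$.

For (a), the Borel–Cantelli lemma shows that almost surely (N1)–(N4) hold for all large $t$. The state is then eventually tame. Let $t_0$ be the end of a sufficiently late settling episode.

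For (b), the conditions hold for all $t\ge\tau_0$ with probability $1-O(\tau_0^{-0.05})$. Extend the solution backward as the constant $M_P$ with zero noise. This state is tame and its memory cells are settled. Let $t_0=\tau_0$.

In both cases, let $t_{k+1}$ be the end of a settling episode contained in $[t_k,t_k+t_k^{0.05}]$. Then $t_{k+1}\ge t_k+K$. All memory cells are settled at $t_k$, and their values define $P^k$. This gives (E1).

*One rule per stage.* Call $[t_k,t_{k+1}]$ stage $k$. No rule rings in $[t_k-\Delta,t_k]$, and by (N2) at most one rule rings in the stage. If none rings, or the one that rings is inactive in $P^k$, the Holding Lemma applies to all memory cells. Otherwise it applies to all but that rule's target. This is (E2) with "active" in place of "allowed."

*Progress.* We claim that rule $j$ is inactive at the first $t_k$ after the end of any firing episode for $j$ that begins at or after $t_0$.

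At each $t_k$ all target synapses have $|\xi|\le1$. So the part $[v+1,v+K]$ of the firing episode lies inside a single stage $k$. Rule $j$ rings at $v+3$, so it is the only rule that rings in that stage. If $j$ is inactive in $P^k$, then $P^{k+1}=P^k$. If $j$ is active, its guards stay high, and by the Episode Lemma its target is settled with the new value at $v+K$. The Holding Lemma keeps all values until $t_{k+1}$.

This proves the claim. With (N4) it gives (E3).

*Priority.* Suppose a set rule $j$ is active in $P^k$ and rings at a time $t$ in stage $k$, while a reset rule $\rho$ is also active in $P^k$. Let $k'$ be the least index such that $\rho$ is active in all of $P^{k'},\dots,P^k$. The claim and (N4) give

$$t_k\le t_{k'}+t_{k'}^{0.65}. \tag{11}$$

Suppose $k'\ge1$. A reset rule can become active only when some value changes from 0 to 1. So a set rule $j'$ rang at a time $t'$ in stage $k'-1$ and was applied. In particular $j'$ is inactive in $P^{k'}$.

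By (11) and the bound on stage lengths, $t-t'\le(t')^{0.7}$. Then (N3) gives $t-t'<(t')^{0.1}$, and (N2) shows that no rule other than $j'$ rings in $[t',t]$. Hence $j=j'$ and $P^k=P^{k'}$. But then $j$ is inactive in $P^k$, a contradiction.

So $k'=0$. In case (b) this contradicts the hypothesis on $P$. In case (a), (11) confines it to finitely many initial stages, which we discard. This proves (E2). Q.E.D.

For a first example let $r\ge n$, and take one rule for each memory cell, guarded by the two permanent cells. Annealing then almost surely ends in whichever of the $2^n$ patterns the table names. That pattern may belong to the memory $M_P$ with the largest value of $L$.

## V. RABAM Universality: Noise Variances Are Programs

A *program* is a finite list of lines acting on one-bit variables. A line is either a test, "if $b$ go to $q_1$, else go to $q_0$," or one of "skip," "$b:=0$," and "$b:=1$" followed by a jump. A program halts by entering a cycle of skips.

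**Universality Corollary.** *Let $n=7\ell+1$ and $r=n^2$. For each program with at most $\ell$ lines and $\ell$ variables, one can compute in polynomial time a table for $\mathcal N(n,r)$ with the following property under $\varepsilon(t)=1/\log t$.*

*From every initial state, almost surely, the memory cells eventually follow the program without error, from some line and some values of the variables. A line begun at time $t$ takes time $O(t^{0.95})$.*

*Started at time $\tau_0$ in a suitable memory $M_P$, the cells follow the program from its first line and any prescribed values, with probability $1-O(\tau_0^{-0.05})$.*

**Proof.** Insert two skip lines into every jump. Now no line jumps to itself, and no two lines jump to each other. Add a skip line $q_*$ that jumps to the first line and to which no line jumps. Use one cell for each line, and two cells $b,\bar b$ for each variable $b$. This takes at most $7\ell+1$ cells.

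Write a set rule as $G\Rightarrow i\uparrow$ and a reset rule as $G\Rightarrow i\downarrow$. Permanent cells fill any missing guards in $G$. The table has three groups of rules.

1. For each pair of distinct lines there is exactly one rule $q'\Rightarrow q\downarrow$. It is oriented so that $q'$ resets $q$ if $q$ can jump to $q'$ or if $q=q_*$. Other pairs are oriented arbitrarily.
2. There is the rule $\Rightarrow q_*\uparrow$. For each variable there are the rules $\Rightarrow\bar b\uparrow$ and $b\Rightarrow\bar b\downarrow$.
3. Each line $q$ has the following rules, where $q'$ is its successor.

| Line $q$ | Rules |
|---|---|
| skip | $q\Rightarrow q'\uparrow$ |
| $b:=0$ | $q\Rightarrow b\downarrow$ and $q\Rightarrow q'\uparrow$ |
| $b:=1$ | $q\Rightarrow b\uparrow$ and $q,b\Rightarrow q'\uparrow$ |
| test of $b$ | $q,b\Rightarrow q_1\uparrow$ and $q,\bar b\Rightarrow q_0\uparrow$ |

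There are at most $n^2$ rules of each kind. We check that the table recovers from any pattern, so that it is self-stabilizing in Dijkstra's sense [4].

Call a pattern *at rest* if no reset rule is active. Set rules are applied only at rest, and each reset removes a 1. So by (E3) an execution reaches rest, and returns to rest after each set. At rest, at most one line cell is 1, and we call it the current line. Also $b$ and $\bar b$ are not both 1, and $b=0$ if the current line is "$b:=0$."

If there is no current line, only rules of group 2 can be applied. The rule $\Rightarrow q_*\uparrow$ stays active until it is applied, and then $q_*$ is current.

At rest with current line $q$, the possible set moves are these.

- Raising $q_*$ when $q\ne q_*$. The only reset that becomes active undoes it.
- Raising some $\bar b$. This is undone if $b=1$, and otherwise persists while $b=0$.
- Raising $b$ when $q$ is "$b:=1$." Then $\bar b$ is reset if it was 1.
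- Raising a successor $q'$ of $q$. For an assignment this happens only after the variable has its new value. For a test only the correct successor can be raised. The resets that follow lower $q$, and also lower $b$ if $q'$ is "$b:=0$."

Thus the current line and the variables follow the program. Each line needs at most two set moves, and each of these stays active until it is applied. By (E3) a line takes time $O(t^{0.95})$.

The corollary now follows from the Programming Theorem. For the last statement, let $P$ have current line $q_*$, the prescribed values, and all $\bar b=0$. This pattern is at rest. Q.E.D.

In particular the network can iterate any map $F:\{0,1\}^d\to\{0,1\}^d$ given by a Boolean circuit, with $\ell$ linear in $d$ plus the circuit size. It can, for example, count through $2^d$ values forever while every temperature tends to zero.

**RABAM Hardness Theorem.** *For every language in PSPACE there is a polynomial-time map from words to triples: a network $\mathcal N(n,r)$, a table, and a memory cell $o$. The network parameters and the coefficients $w$ are polynomially bounded integers. Let $c=1$ if the word is in the language and $c=0$ otherwise.*

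*(a) Under $\varepsilon(t)=1/\log t$, from every initial state, almost surely $|S(x_o(t))-c|\le e^{-K}$ for all large $t$.*

*(b) For each constant $\varepsilon\in(0,1]$ a stationary law exists. Any choice of stationary laws $\pi_\varepsilon$ satisfies*

$$\pi_\varepsilon\big(|S(x_o)-c|\le e^{-K}\big)\to1\quad\text{as }\varepsilon\to0 .$$

*So it is PSPACE-hard to decide whether one given neuron ends high or low, in either sense.*

**Proof.** Take a polynomial-space machine that decides the language. On the given word its configurations have $d$ bits, with $d$ polynomial in the word length. A polynomial-size circuit performs one step and fixes halting configurations. Use the following program.

1. Write the initial configuration, and set a $d$-bit counter to zero.
2. Apply the step circuit, and increment the counter modulo $2^d$. Repeat this block until the counter is zero.
3. Assign $o:=1$ if the configuration accepts, and $o:=0$ otherwise. Go to block 1.

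Each pass through a block is loop-free and writes its scratch variables before reading them. So from any line and any values, the program reaches block 1 within a bounded number of lines. After the next full round $o=c$, and every later assignment to $o$ writes $c$. From then on no rule with target $o$ is active. Part (a) follows from the Universality Corollary and (E2).

For (b), integrate (6), first for the synapses and then for the neurons. This bounds the norm of the state by two terms. The first depends only on the initial state and time, and tends to zero. The second has expectation at most a constant $C(n,r)$, uniformly in time and in $\varepsilon\le1$. The Krylov–Bogolyubov argument therefore gives a stationary law. Letting time tend to infinity in the same bound shows that every stationary law satisfies

$$\pi_\varepsilon(\text{norm}>R)\le2C/R .$$

Put $\tau=e^{1/\varepsilon}$, and start the process in the law $\pi_\varepsilon$ at time $\tau_0=\tau$. With probability tending to 1, the initial norm is at most $\tau$ and (N1)–(N4) hold on $[\tau,4\tau]$. The state is then tame well before time $2\tau$.

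The proof of the Programming Theorem looks ahead from a time $t$ by only $O(t^{0.95})$. It therefore yields (E1)–(E3) from time $2\tau+O(\tau^{0.65})$ until at least time $3.5\tau$.

The number of lines needed to fix $o=c$ does not depend on $\tau$. Reaching a current line, and then completing each line, takes time $O(\tau^{0.95})$. So for large $\tau$ we have $|S(x_o(3\tau))-c|\le e^{-K}$ on this event. The law at time $3\tau$ is $\pi_\varepsilon$, which proves (b). Q.E.D.

One might still hope to repair the energy method by replacing $L$ with an effective energy that accounts for the temperatures. In Gibbs annealing with nondegenerate minima, every global minimizer of the energy keeps positive probability in the limit. The last corollary rules out an efficiently computable substitute with even a weak form of this property.

Call a pattern $P$ *recurrent* if, under $\varepsilon(t)=1/\log t$ and from some initial state, the memory signals are within $e^{-K}$ of $P$ at arbitrarily large times with positive probability.

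**Energy Corollary.** *Suppose an integer-valued function $H(\text{network},\text{table},P)$ is computable in polynomial time. Suppose that for every $\mathcal N(n,r)$ and every table, each pattern that minimizes $H$ is recurrent. Then $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$.*

**Proof.** Binary search with an NP oracle finds a minimizing pattern in polynomial time. For the instances of the Hardness Theorem, every recurrent pattern has $P_o=c$. Q.E.D.

## References

[1] Adler, R.J., Taylor, J.E., *Random Fields and Geometry*, Springer, 2007.

[2] Bennett, C.H., "The Thermodynamics of Computation: A Review," *International Journal of Theoretical Physics*, vol. 21, 905–940, 1982.

[3] Braverman, M., Rojas, C., Schneider, J., "Tight Space-Noise Tradeoffs in Computing the Ergodic Measure," arXiv:1508.05372, 2015.

[4] Dijkstra, E.W., "Self-Stabilizing Systems in Spite of Distributed Control," *Communications of the ACM*, vol. 17, 643–644, 1974.

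[5] Freidlin, M.I., Wentzell, A.D., *Random Perturbations of Dynamical Systems*, second edition, Springer, 1998.

[6] Geman, S., Hwang, C., "Diffusions for Global Optimization," *SIAM Journal on Control and Optimization*, vol. 24, 1031–1043, 1986.

[7] Hess, J., Morris, Q., "Associative Memory and Generative Diffusion in the Zero-Noise Limit," arXiv:2506.05178, 2025.

[8] Kosko, B., "Structural Stability of Unsupervised Learning in Feedback Networks," USC-SIPI Report 144, April 1989.

[9] Lamport, L., "Buridan's Principle," *Foundations of Physics*, vol. 42, 1056–1066, 2012.

[10] Landauer, R., "Inadequacy of Entropy and Entropy Derivatives in Characterizing the Steady State," *Physical Review A*, vol. 12, 636–638, 1975.

[11] Lipka-Bartosik, P., Perarnau-Llobet, M., Brunner, N., "Thermodynamic Computing via Autonomous Quantum Thermal Machines," arXiv:2308.15905, 2023.

[12] Maes, C., Netočný, K., "Heat Bounds and the Blowtorch Theorem," arXiv:1207.1122, 2012.

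[13] Martin, A.J., "Compiling Communicating Processes into Delay-Insensitive VLSI Circuits," *Distributed Computing*, vol. 1, 226–234, 1986.

[14] Šíma, J., Orponen, P., "Continuous-Time Symmetric Hopfield Nets Are Computationally Universal," *Neural Computation*, vol. 15, 693–733, 2003.
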